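\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Bh}{\widehat{B}_\lambda}
\newcommand{\Bb}{\overline{B}_\lambda}

\begin{document}

\title{\textbf{Singular ridge regression: a short proof of the distribution and error formulas}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short and self-contained proof of the theorems of Grigoryeva and Ortega on the conditional distribution, the training error, and the generalization error of the multivariate ridge estimator. As in their work, the covariates may be singular and no linear model is assumed. Once the estimator is centered at its conditional mean, the distribution follows from one substitution in the hypothesis, and the two error formulas are two instances of one Pythagorean identity. The argument needs no theorem on matrix normal distributions and proves the error formulas without normality.
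\end{abstract}

\section{Introduction}

Ridge regression~\cite{HK,BZ} adds a multiple of the identity to the covariance matrix of the covariates, and so yields an estimator $\Bh$ even when that matrix is singular. The classical analysis compares $\Bh$ with the coefficient of an underlying linear model. Grigoryeva and Ortega~\cite{GO} dispense with that model and compare $\Bh$ with the population ridge matrix $B_\lambda$. For conditionally normal and homoscedastic residuals, they find the law of $\Bh-B_\lambda$ given the covariates (their Theorem~2.3) and deduce from it the training and testing errors (their Theorems~3.1 and~3.3).

In this paper we prove all three theorems at full strength. The proofs in~\cite{GO} obtain the law from a transformation theorem for matrix normal variables~\cite{GN}, quote a second moment formula for that law, and split each error into three expectations that are evaluated separately. The most laborious of the six is the mixed moment of the estimation error and the residuals. We instead write the training and the testing residuals in the common form $C+WV$, where $W$ is the centered training noise and $C,V$ do not involve it. Only one expectation is then needed:
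\[
\E_X\|C+WV\|^2=\|C\|^2+\tau\|V\|^2,
\]
where $\tau$ is the total noise variance of one observation. The two quoted results and the mixed moment disappear. The error formulas no longer depend on the distribution theorem, and hence do not require normality.

The ingredients are classical. The identity above is the bias-variance decomposition of a linear smoother, which underlies Mallows' $C_L$ criterion~\cite{Mallows}. For a scalar response with i.i.d.\ noise, our compact training formula~\eqref{train} is equivalent to equation~(8) of Arlot and Bach~\cite{AB}, who reach it through the in-sample risk and a mixed term. Centering a misspecified ridge estimator at its conditional mean is done by Hsu, Kakade, and Zhang~\cite[equation~(12)]{HKZ}, and conditioning on the test point is the standard step recalled in~\cite[Section~2.1]{RT}. The normality of the ridge estimator in a Gaussian linear model is a textbook fact; see the discussion in~\cite{MO}. We claim no new probabilistic principle. Our contribution is to reduce the three theorems, for which we know no proof in this generality other than that in~\cite{GO}, to one substitution and one expectation. The saving is modest for the distribution theorem, whose original proof is already short, and lies mainly in the error formulas.

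Section~\ref{estimator} sets out the hypotheses and states the distribution theorem. Section~\ref{errors} states the error formulas. The proofs are in the appendices, Section~\ref{appendices}, and use no result from~\cite{GO}.

\medskip

\noindent{\bf Notation and conventions:}
Vectors are columns and are written in bold. We write $\mathbb{M}_{m,n}$ for the real $m\times n$ matrices, $\I_n$ for the identity, and $\mathbf{i}_n$ for the vector of ones. We use the Frobenius inner product $\langle T,G\rangle:=\tr(T^\top G)=\tr(TG^\top)$ and its norm $\|\cdot\|$. Conditional expectation given $X$ is denoted by $\E_X$. Conditional statements hold for almost every value of $X$, and functions of $X$ are constants in them.

For positive semidefinite $P$ and $Q$, the notation $G\sim{\rm MN}(G_0,P,Q)$ means that
\begin{equation}\label{MN}
\langle T,G-G_0\rangle\sim{\rm N}\big(0,\tr(T^\top PTQ)\big)\quad\text{for every matrix $T$ of the size of $G$},
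\end{equation}
zero variance being allowed. This is the usual matrix normal law, under which ${\rm vec}\,G$ is Gaussian with covariance $Q\otimes P$, with Gaussian vectors defined through their linear forms~\cite[Section~8a]{Rao}. A definition by densities would not suffice, since the law in Theorem~\ref{law} is degenerate whenever $p\geq N$.

\medskip

\noindent{\bf Glossary of symbols.}
Our $A$, $R$, $Z$, $M$, $\Sigma$, $\Delta$, $\Bb$, all defined below, are respectively the matrices $A_N$, $R_\lambda$, $Z_\lambda$, $M_{E_\lambda|X}$, $\Sigma^\lambda_{\boldsymbol{\varepsilon}|\mathbf{x}}$, $M_{(\Bh-B_\lambda)}$, $M_{\Bh}$ of~\cite{GO}.

\section{The ridge estimator and its conditional distribution}\label{estimator}

\subsection{The setup}

Let $X\in\mathbb{M}_{p,N}$ and $Y\in\mathbb{M}_{q,N}$ be random matrices whose columns $(\mathbf{x}_i,\mathbf{y}_i)$ are $N$ observations of a pair $(\mathbf{x},\mathbf{y})$. The following assumption is always in force.

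\medskip
\noindent{\bf (A1)} {\it The vectors $\mathbf{x}$ and $\mathbf{y}$ are square integrable.}
\medskip

\noindent Fix $\lambda>0$. The population ridge matrix, the residuals, and their conditional mean are
\[
B_\lambda:=\big({\rm Cov}(\mathbf{x},\mathbf{x})+\lambda\I_p\big)^{-1}{\rm Cov}(\mathbf{x},\mathbf{y}),\qquad
E_\lambda:=Y-B_\lambda^\top X,\qquad M:=\E_X[E_\lambda].
\]
The {\it noise} is $W:=E_\lambda-M=Y-\E_X[Y]$, with columns $\mathbf{w}_1,\dots,\mathbf{w}_N$.

\subsection{The estimator and the hypotheses on the residuals}

Let $A:=\I_N-\frac1N\mathbf{i}_N\mathbf{i}_N^\top$. This is an orthogonal projection, so $XAX^\top$ is positive semidefinite and $R:=(XAX^\top+\lambda N\I_p)^{-1}$ exists for every $X$. The ridge estimator is
\[
\Bh:=KY^\top,\qquad\text{where}\quad K:=RXA.
\]
Put $Z:=RXAX^\top=\I_p-\lambda NR$. Since $AA^\top=A$ and $R^\top=R$,
\begin{equation}\label{K}
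KX^\top=Z,\qquad KK^\top=ZR.
\end{equation}
Multiplying $Y^\top=X^\top B_\lambda+M^\top+W^\top$ by $K$ therefore gives
\begin{equation}\label{split}
\Bh=\Bb+KW^\top,\qquad\text{where}\quad \Bb:=B_\lambda+\Delta,\quad \Delta:=-\lambda NRB_\lambda+KM^\top.
\end{equation}
The matrices $K$, $\Delta$, and $\Bb$ are functions of $X$ alone.

We consider two hypotheses, in which $\Sigma$ is a constant positive semidefinite $q\times q$ matrix. We write $\tau:=\tr(\Sigma)$.

\medskip
\noindent{\bf (A2)} {\it Given $X$, the columns of $E_\lambda$ are uncorrelated and each has covariance matrix $\Sigma$.}

\medskip
\noindent{\bf (A3)} {\it $E_\lambda|X\sim{\rm MN}(M,\Sigma,\I_N)$.}
\medskip

\noindent By~\eqref{MN}, hypothesis (A3) says that, given $X$,
\begin{equation}\label{hyp}
\langle C,W\rangle\sim{\rm N}\big(0,\tr(C^\top\Sigma C)\big)\quad\text{for every }C\in\mathbb{M}_{q,N}.
\end{equation}
In terms of the columns of $C$, the form $\sum_i\mathbf{c}_i^\top\mathbf{w}_i$ has variance $\sum_i\mathbf{c}_i^\top\Sigma\mathbf{c}_i$. The variances of linear forms determine all covariances, so (A3) implies (A2).

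Theorems~2.3 and~3.1 of~\cite{GO} assume (A3). Theorem~3.3 of~\cite{GO} assumes that the observations are independent and that the $i$th residual, given $\mathbf{x}_i$, is normal with covariance $\Sigma$. Given $X$, the $\mathbf{w}_i$ are then independent ${\rm N}(\mathbf{0},\Sigma)$ vectors, so~\eqref{hyp} holds again. Thus (A2) and (A3) hold in all three of those theorems.

\begin{lemma}\label{lemma}
Assume {\rm (A2)}. If $C\in\mathbb{M}_{q,n}$ and $V\in\mathbb{M}_{N,n}$ are functions of $X$, then
\[
\E_X\|C+WV\|^2=\|C\|^2+\tau\|V\|^2.
\]
\end{lemma}
The proof is in Appendix~\ref{plemma}.

\subsection{The distribution of the estimator}

The next statement is Theorem~2.3 of~\cite{GO}. We prove it in Appendix~\ref{plaw}.

\begin{theorem}\label{law}
Under {\rm (A3)},
\[
(\Bh-B_\lambda)|X\sim{\rm MN}\big(-\lambda NRB_\lambda+RXAM^\top,\ ZR,\ \Sigma\big).
\]
\end{theorem}

\begin{remark}\label{any}
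\normalfont
The definition of $B_\lambda$ is never used. Replacing it by another fixed matrix shifts $E_\lambda$ and $M$ equally, and leaves $W$, (A2), and (A3) unchanged. All our results therefore hold with any fixed matrix in place of $B_\lambda$.
\end{remark}

\subsection{Examples}

In both examples the observations are independent.

\medskip

\noindent$\blacktriangleright$ {\bf Example A. The linear model.}
Let $\mathbf{y}=B^\top\mathbf{x}+\boldsymbol{\varepsilon}$, with $\boldsymbol{\varepsilon}\sim{\rm N}(\mathbf{0},\Sigma)$ independent of $\mathbf{x}$. By Remark~\ref{any} we may use $B$ in place of $B_\lambda$, and then
\begin{equation}\label{linear}
M=0,\qquad \Delta=-\lambda NRB,\qquad \Bb=ZB.
\end{equation}
Hence $(\Bh-B)|X\sim{\rm MN}(-\lambda NRB,ZR,\Sigma)$. When $XAX^\top$ is invertible, $ZR=Z(XAX^\top)^{-1}Z$. These are the bias and variance of~\cite{HK}, in the form of~\cite[Corollary~2.6]{GO}. $\blacktriangleleft$

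\medskip

\noindent$\blacktriangleright$ {\bf Example B. A nonlinear model with additive noise.}
Let $\mathbf{y}=f(\mathbf{x})+\boldsymbol{\varepsilon}$, where $\boldsymbol{\varepsilon}$ is centered, independent of $\mathbf{x}$, and has covariance $\Sigma$. Then $\mathbf{w}_i=\boldsymbol{\varepsilon}_i$ and (A2) holds. The formulas of the next section apply whether or not $\boldsymbol{\varepsilon}$ is normal. $\blacktriangleleft$

\section{Evaluation of the training and testing errors}\label{errors}

\subsection{The training error}

The conditional training error is
\[
{\rm MSE}^\lambda_{{\rm training}|X}:=\frac1N\,\E_X\|Y-\Bh^\top X\|^2.
\]
The following theorem, proved in Appendix~\ref{ptrain}, contains both expressions in Theorem~3.1 of~\cite{GO}.

\begin{theorem}\label{training}
Under {\rm (A2)},
\begin{equation}\label{train}
{\rm MSE}^\lambda_{{\rm training}|X}=\frac1N\|M-\Delta^\top X\|^2+\frac{\tau}{N}\|\I_N-K^\top X\|^2.
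\end{equation}
In expanded form,
\begin{align}
{\rm MSE}^\lambda_{{\rm training}|X}
=\tau+\frac1N\Big\{&\tau\tr\big(Z(RXX^\top-2\I_p)\big)+\tr(\Delta\Delta^\top XX^\top)\notag\\
&-2\tr\big((X^\top RXA-\tfrac12\I_N)M^\top M\big)\Big\}
+2\lambda\tr(X^\top RB_\lambda M).\label{trainlong}
\end{align}
The last summand also equals $-\frac2N\tr\big((X^\top RXA-\I_N)X^\top B_\lambda M\big)$.
\end{theorem}

\noindent$\blacktriangleright$ {\bf Example A (continued).}
Substituting~\eqref{linear} in~\eqref{trainlong} gives~\cite[Corollary~3.2]{GO}, with no terms left to cancel:
\[
{\rm MSE}^\lambda_{{\rm training}|X}=\tau+\frac\tau N\tr\big(Z(RXX^\top-2\I_p)\big)+\lambda^2N\tr(RBB^\top RXX^\top).\quad\blacktriangleleft
\]

\subsection{The testing error}

Let $X_2\in\mathbb{M}_{p,N_2}$ and $Y_2\in\mathbb{M}_{q,N_2}$ consist of $N_2$ observations of a square integrable pair $(\mathbf{x}^{(2)},\mathbf{y}^{(2)})$, whose law may differ from that of $(\mathbf{x},\mathbf{y})$. As in~\cite{GO}, this testing sample is independent of the training sample $(X,Y)$. The conditional testing error is
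\[
{\rm MSE}^\lambda_{{\rm testing}|X}:=\frac1{N_2}\,\E_X\|Y_2-\Bh^\top X_2\|^2.
\]
It depends on the testing law through the raw moments
\[
S_{\mathbf{x}}:=\E[\mathbf{x}^{(2)}\mathbf{x}^{(2)\top}],\qquad
S_{\mathbf{xy}}:=\E[\mathbf{x}^{(2)}\mathbf{y}^{(2)\top}],\qquad
S_{\mathbf{y}}:=\E[\mathbf{y}^{(2)}\mathbf{y}^{(2)\top}].
\]
When each of these is written as a covariance plus a product of means, the next formula is the one in Theorem~3.3 of~\cite{GO}. The proof is in Appendix~\ref{ptest}.

\begin{theorem}\label{testing}
If the training sample satisfies {\rm (A2)}, then
\begin{equation}\label{test}
{\rm MSE}^\lambda_{{\rm testing}|X}=\tr(S_{\mathbf{y}})-2\tr\big(S_{\mathbf{xy}}\Bb^\top\big)+\tr\big(S_{\mathbf{x}}(\tau ZR+\Bb\Bb^\top)\big),
\end{equation}
where $\Bb=B_\lambda-\lambda NRB_\lambda+RXAM^\top$.
\end{theorem}

\noindent$\blacktriangleright$ {\bf Example A (continued).}
Setting $\Bb=ZB$ in~\eqref{test} gives~\cite[Corollary~3.4]{GO}. $\blacktriangleleft$

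\section{Appendices}\label{appendices}

\subsection{Proof of Lemma~\ref{lemma}}\label{plemma}

The $(i,j)$ entry of $\E_X[W^\top W]$ is the trace of the conditional covariance of $\mathbf{w}_i$ and $\mathbf{w}_j$. Hence $\E_X[W^\top W]=\tau\I_N$ by (A2), and $\E_X\|WV\|^2=\tau\|V\|^2$. The cross term $2\langle C,WV\rangle$ has conditional mean zero because $\E_X[W]=0$. $\blacksquare$

\subsection{Proof of Theorem~\ref{law}}\label{plaw}

Condition on $X$ and let $T\in\mathbb{M}_{p,q}$. By~\eqref{split},
\[
\langle T,\Bh-B_\lambda-\Delta\rangle=\tr(T^\top KW^\top)=\langle T^\top K,W\rangle.
\]
By~\eqref{hyp} with $C=T^\top K$, this variable is centered normal with variance $\tr(K^\top T\Sigma T^\top K)$, which equals $\tr(T^\top ZR\,T\Sigma)$ by~\eqref{K}. In view of~\eqref{MN}, that is the assertion. $\blacksquare$

\subsection{Proof of Theorem~\ref{training}}\label{ptrain}

By~\eqref{split} and $Y=B_\lambda^\top X+M+W$,
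\[
Y-\Bh^\top X=(M-\Delta^\top X)+W(\I_N-K^\top X),
\]
so Lemma~\ref{lemma} gives~\eqref{train}. To obtain~\eqref{trainlong}, expand the two squares using~\eqref{K} and the definition of $\Delta$:
\begin{align*}
\|\I_N-K^\top X\|^2&=N-2\tr(Z)+\tr(ZRXX^\top),\\
\|M-\Delta^\top X\|^2&=\tr(M^\top M)+\tr(\Delta\Delta^\top XX^\top)-2\tr\big(X^\top(KM^\top-\lambda NRB_\lambda)M\big).
\end{align*}
The last assertion follows from $(X^\top K-\I_N)X^\top=X^\top(Z-\I_p)=-\lambda NX^\top R$. $\blacksquare$

\subsection{Proof of Theorem~\ref{testing}}\label{ptest}

By~\eqref{split},
\[
Y_2-\Bh^\top X_2=(Y_2-\Bb^\top X_2)+W(-K^\top X_2).
\]
Given $X$, the testing sample keeps its law and is independent of $W$. By Tonelli's theorem we may hold it fixed and integrate first over $W$, so Lemma~\ref{lemma} gives
\[
{\rm MSE}^\lambda_{{\rm testing}|X}=\frac1{N_2}\E_X\|Y_2-\Bb^\top X_2\|^2+\frac\tau{N_2}\E_X\|K^\top X_2\|^2.
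\]
Here $\Bb$ and $K$ are constants. The first term is therefore $\tr(S_{\mathbf{y}})-2\tr(S_{\mathbf{xy}}\Bb^\top)+\tr(S_{\mathbf{x}}\Bb\Bb^\top)$, and the second is $\tau\tr(S_{\mathbf{x}}KK^\top)=\tau\tr(S_{\mathbf{x}}ZR)$. $\blacksquare$

\end{document}
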